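# The Price of Online Processing in Low-Rank and Structured Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving objects can be extracted from a video by minimizing the nuclear norm of the background plus a sparse or structured sparse penalty on the foreground. Online methods avoid the delay of this batch program by committing to each frame on arrival. We determine how much of the objective must be lost in doing so, with no assumption on the video. Consider $n$ frames with at least $n^a$ pixels each, for a fixed $a>0$, and the standard penalty weight. Against backgrounds of bounded rank, the optimal competitive ratio is $\Theta(\log\log n)$, and it is attained by an algorithm that stores $O(\log^2 n)$ images. Against the unrestricted batch optimum, a deterministic algorithm has ratio at most $13+3\ln n$, and every algorithm has ratio at least $c\log n/\log\log n$. The lower bounds hold for principal component pursuit and for the overlapping $\ell_1/\ell_\infty$ penalty, even with unlimited memory and a delay of $n^{0.99}$ frames. The upper bounds hold for every norm on the foreground, and over this class the logarithmic ratio is optimal up to a constant.

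## I. Introduction

Detecting moving objects in satellite and surveillance video is often posed as a matrix decomposition. The frames are the columns of a matrix, which is split into a low-rank background and a sparse foreground. Principal Component Pursuit (PCP) does this with the nuclear norm and the $\ell_1$ norm [2]. Low-rank and Structured Sparse Decomposition (LSD) replaces the $\ell_1$ norm by a sum of maxima over overlapping groups of pixels, which favors contiguous objects [3].

Both programs need the whole video before they return a frame, and three families of online methods address this. GRASTA [4] and GOSUS [5] take gradient steps on the Grassmannian. Online Robust PCA (OR-PCA) [6] factorizes the background and applies stochastic optimization. Its asymptotic guarantee assumes independent frames and full-rank iterates. Recursive methods [7], [8] provably recover a planted subspace under conditions such as incoherence, slow change and few outliers.

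Zhang, Jia, Hu and Chanussot [1] brought structured sparsity into the second family with their algorithm O-LSD. They analyze the convergence of its surrogate cost for independent frames, but do not obtain convergence to the batch optimum. They also measure a loss of about ten points of $F_1$ score against batch LSD. This raises a question about all such methods: **how close to the batch optimum can any online decomposition be?**

**Table I.** Guarantees for online decomposition of $n$ frames of $p$ pixels.

| Method | Model of the video | Foreground penalty | Guarantee |
|---|---|---|---|
| OR-PCA [6] | independent frames | $\ell_1$ | asymptotic, conditional on the iterates |
| Recursive methods [7], [8] | planted subspace | pixel-wise sparsity | recovery of the planted model |
| O-LSD [1] | independent frames | $\ell_1/\ell_\infty$ | convergence of a surrogate cost |
| Algorithm 1 | none | any norm | ratio $O(\log\min\{p,n\})$ |
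| Algorithm 2 | none | any norm | ratio $O(r+\log\log n)$ against rank $r$ |

To our knowledge, neither a competitive ratio nor a growing lower bound was known for PCP or LSD. The closest results concern other objectives:

- Nikolov, Tang and Ullman [9] factorize a matrix online, competing with its $\gamma_2$ norm up to polylogarithmic factors. They maintain increasing positive semidefinite matrices, as we do, but the matrix to be factorized is given rather than chosen.
- Online covering with norm objectives [10] treats norms that are monotone in each coordinate, which the nuclear norm is not.
- Online column selection [11], [12] bounds the residual and the number of selected columns, rather than the nuclear norm of the reconstruction.

The contributions of this paper are three-fold.

1. We give a deterministic algorithm with a logarithmic competitive ratio on every video.
2. We reduce the ratio to $O(\log\log n)$ against backgrounds of bounded rank, using $O(\log^2 n)$ stored images. We prove that this order is optimal already for rank one.
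3. We prove a lower bound of order $\log n/\log\log n$ for PCP and LSD without a rank restriction. It survives long delays, and it applies even to a method that solves the batch program again at every frame.

Several ingredients are borrowed. The eigenvalue floor in Algorithm 1 adapts Robust Frequent Directions [13]. The sampling rule in Algorithm 2 is Meyerson's [14], which was used for low-rank approximation in [11]. The lower bounds rest on the classical logarithmic growth of triangular truncation [15]. Our high-rank construction uses the encoding of branching programs by matrix rank [16] and orthonormal bases of the kind studied in [17].

Section II presents the algorithms and states the theorems. Section III constructs the hard videos, and Section IV concludes. The proofs are in the appendices.

## II. Proposed Method

### A. Online Formulation of LSD

Let $D=[d_1,\dots,d_n]\in\mathbb R^{p\times n}$ be a video. A background $B=[b_1,\dots,b_n]$ has cost

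$$F(B)=\|B\|_*+\sum_{t=1}^n\varphi(d_t-b_t).\tag{1}$$

For a norm $\Omega$ on $\mathbb R^p$ and weights $\lambda,\lambda_1>0$, the two losses of interest are

$$\varphi(x)=\lambda\Omega(x)\qquad\text{and}\qquad\varphi(x)=\min_s\Big\{\lambda\Omega(s)+\frac{1}{2\lambda_1}\|x-s\|_2^2\Big\}.\tag{2}$$

The first gives PCP when $\Omega=\|\cdot\|_1$, and LSD when $\Omega(x)=\sum_{g\in\mathcal G}\|x_{|g}\|_\infty$. The second gives the penalized objective of [1], divided by $\lambda_1$, with $\lambda=\lambda_2/\lambda_1$. Both satisfy the following assumption, which is all that our upper bounds use.

**Assumption 1.** The function $\varphi:\mathbb R^p\to[0,\infty)$ is convex and even, vanishes exactly at $0$, and satisfies $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$.

An algorithm has *delay* $\tau$ if it outputs $b_t$ irrevocably after seeing $d_1,\dots,d_{t+\tau}$. It may be randomized, and the video is fixed in advance. Let $\rho_r^\tau$ be the infimum of the numbers $\rho$ for which some algorithm with delay $\tau$ satisfies

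$$\mathbb E\,F(B)\le\rho\,F(B^*)\quad\text{for all }D\text{ and all }B^*\text{ with }\operatorname{rank}B^*\le r.$$

Write $\rho^\tau=\rho^\tau_{\min\{p,n\}}$ for the ratio against the unrestricted batch optimum.

Our algorithms have no delay. They answer any initial blank frames with zero and then ignore them, so we assume $d_1\ne0$. Convex subproblems are taken to be solved exactly, with ties broken by a fixed rule.

### B. Subspace Metric Update

In place of a subspace basis we keep a positive semidefinite matrix $W_t$. Its large eigenvalues mark the directions in which background has already been paid for. Each frame is decomposed greedily, and the small eigenvalues are then raised to a common floor. We write $\sigma_k$ for the $k$-th largest eigenvalue.

> **Algorithm 1** (parameter $1\le k\le p$). Set $W_0=0$ and $g_0=0$. For each frame $d_t$:
>
> 1. Choose $x_t\in\arg\min_x\ \operatorname{tr}(W_{t-1}^2+xx^\top)^{1/2}+\varphi(d_t-x)$.
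> 2. Set $U_t=(W_{t-1}^2+x_tx_t^\top)^{1/2}$ and $\Delta_t=\operatorname{tr}U_t-\operatorname{tr}W_{t-1}$.
> 3. Set $\gamma_t=\Delta_t+\varphi(d_t-x_t)$ and $g_t=g_{t-1}+\gamma_t$.
> 4. Set $\theta_t=\max\{\sigma_k(U_t),\,g_t/k\}$. Form $W_t$ by replacing each eigenvalue $\sigma$ of $U_t$ by $\max\{\sigma,\theta_t\}$.
> 5. Output $x_t$.

Step 1 is convex, because its first term equals $\|[W_{t-1},x]\|_*$. The matrix $W_t-\theta_tI$ has rank less than $k$, so the state consists of $O(pk)$ numbers.

### C. Foreground and Background Separation

When $k$ is small, the vectors $x_t$ may spread over many weak directions that the metric does not record. The second algorithm therefore fits each frame again within the span of a short dictionary of earlier outputs. A frame enters the dictionary with probability proportional to its fitting cost.

> **Algorithm 2** (parameter $1\le k\le p$). Run Algorithm 1 alongside. Start with $Z=\emptyset$ and price $\varepsilon=g_1/k$. For each frame, after $x_t,W_t,g_t$ are computed:
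>
> 1. While $g_t>k\varepsilon$ or $|Z|=k$, double $\varepsilon$ and empty $Z$.
> 2. Find the minimum $f_t$, and a minimizer $(v,e)$, of
> $$\tfrac12v^\top W_t^{-1}v+\|e\|_2+\varphi(d_t-v-e)$$
> over $v\in\operatorname{span}\{x_s:s\in Z\}$ and $e\in\mathbb R^p$.
> 3. With probability $\min\{1,f_t/\varepsilon\}$, add $t$ to $Z$ and set $(v_t,e_t)=(x_t,0)$. Otherwise set $(v_t,e_t)=(v,e)$.
> 4. Output $b_t=v_t+e_t$.

This algorithm also stores $O(pk)$ numbers.

### D. Competitive Analysis

The first result compares Algorithm 1 with the global batch optimum.

**Theorem II.1.** *With $k=\min\{p,n\}$, the output $X=[x_1,\dots,x_n]$ of Algorithm 1 satisfies, on every video,*

$$F(X)\le(13+3\ln k)\min_BF(B).$$

Against a low-rank background, a much smaller $k$ suffices.

**Theorem II.2.** *Let $r\ge1$, $q\ge3$ and*

$$2r\Big(\frac{q+1}{q-1}\Big)^r(2+\log_2n)^2\le k\le p.\tag{3}$$

*For every video and every $B^*$ of rank at most $r$, the output of Algorithm 2 satisfies*

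$$\mathbb E\,F(B)\le210\,q^2(8+2\ln k)\,F(B^*).$$

Taking $q=3$ gives $\rho_r^0=O(r+\log\log n)$. Taking $q=2r+1$ gives ratio $O(r^2\log(r\log n))$ with only $k=O(r\log^2n)$. If the required $k$ exceeds $p$, Theorem II.1 already gives these bounds. Randomization is not needed for the ratio: by convexity, outputting $\mathbb E\,b_t$ does at least as well.

We next show that these losses cannot be avoided. Suppose that

$$\omega^{-1}\|x\|_1\le\Omega(x)\le\omega\|x\|_1.\tag{4}$$

This holds with $\omega=1$ for PCP, and with $\omega=9$ for the $3\times3$ groups of [1]. Put

$$\Lambda=\min\Big\{p,\ \frac n{\tau+1},\ \frac1\lambda,\ \lambda\sqrt{pn}\Big\}.$$

The last two terms exclude degenerate weights. For PCP, $B=D$ is optimal when $\lambda\ge1$, and $B=0$ is optimal when $\lambda\sqrt{pn}\le1$.

**Theorem II.3.** *There are absolute constants $c,\Lambda_0>0$ such that the following hold for both losses in (2), under (4).*

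1. *If $\Lambda\ge\Lambda_0$, then $\rho_1^\tau\ge c\,\omega^{-2}\log\log\Lambda$.*
2. *If $R=\min\{r,\Lambda\}\ge\Lambda_0$, then $\rho_r^\tau\ge c\,\omega^{-2}\log R/\log\log R$.*

Together these results answer the question of the introduction.

**Theorem II.4.** *Consider PCP or LSD with $3\times3$ groups, with either loss in (2) and $\lambda=1/\sqrt{\max\{p,n\}}$. Fix $a\in(0,1)$, and let $p\ge n^a$ and $0\le\tau\le n^{1-a}$. For large $n$, with constants depending only on $a$,*

$$\rho_r^\tau=\Theta(\log\log n)\quad\text{for }1\le r\le\log\log n,$$

*and*

$$c\,\frac{\log n}{\log\log n}\le\rho^\tau\le13+3\ln n.$$

Finally, over the class of all norms, Theorem II.1 is optimal and a polynomial dependence on $r$ in Theorem II.2 is necessary.

**Theorem II.5.** *There is an absolute $c>0$ such that, for all $1\le r\le\min\{p,n\}$, some norm $\varphi$ on $\mathbb R^p$ has $\rho_r^0\ge c\min\{r^{1/3},\log\min\{p,n\}\}$.*

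## III. Hard Videos

### A. General Construction

A *design* of length $N$ and rank $r_0$ consists of matrices $P_0,\dots,P_{N-1}$ and $Q_0,\dots,Q_{N-1}$, each with $r_0$ orthonormal columns. The rows of $P_i$ index a region of pixels, and the rows of $Q_t$ index a period of consecutive frames. Put $M_{it}=P_iQ_t^\top$, so that $\|M_{it}\|_F^2=r_0$. For $\xi\in\{0,1\}^N$, define block matrices

$$D^\xi_{it}=\xi_iM_{it}\mathbf 1[i\le t],\qquad B^\xi_{it}=\xi_iM_{it}.\tag{5}$$

In the video $D^\xi$, region $i$ is dark until period $i$, when it either appears or stays dark. A batch method can extend each region backwards in time, which gives the background $B^\xi$ of rank at most $r_0$. An online method does not know which regions will appear.

To turn this into a gap, the backward extension must be cheap as foreground, while the visible blocks must be expensive. Call a design *flat with weight $\lambda_0$* if all nonzero entries of each $M_{it}$ have a common modulus $\mu_{it}$, and

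$$\mu_{it}\le\lambda_0(t-i)\quad(i<t),\qquad\qquad\sum_{(i,t):\,i>t}\frac{\lambda_0}{\mu_{it}}\le N.\tag{6}$$

Its *size* is the largest of $1/\lambda_0$, the total number of pixels and the total number of frames.

### B. A Design of Rank One

Let $P_i$ and $Q_t$ be the unit vectors with $4^{N-1-i}$ and $4^t$ equal positive entries, respectively. Then $\mu_{it}=\lambda_02^{i-t}$ with $\lambda_0=2^{1-N}$. Hence (6) holds, and the size is at most $4^N$. The resulting videos are nonnegative.

### C. A Design of Nearly Polynomial Size

The preceding design has exponential size, so it yields only a doubly logarithmic bound. We now take $P_i$ and $Q_t$ to be orthogonal matrices, chosen so that the sparsity of $P_iQ_t^\top$ records both the distance between $i$ and $t$ and their order.

Fix $L\ge2$, and put $\beta=\lceil2\log_2(L+1)\rceil$, $w=2^\beta$ and $N=w^L$. Split the binary Gray code $i\oplus\lfloor i/2\rfloor$ into $\beta$-bit digits $G_1(i),\dots,G_L(i)$, least significant first. Set $G_0=G_{L+1}=0$. The *windows* of $i$ are the pairs $(G_j(i),G_{j+1}(i))$ for $0\le j\le L$. Let $\nu(i,t)$ be the number of windows in which $i$ and $t$ differ.

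Proposition B.4 constructs orthogonal matrices of order $4^h$, where $h=O(L\log^2L)$, such that

$$\mu_{it}=2^{-h}\,w^{\nu(i,t)+4\cdot\mathbf 1[i>t]}.\tag{7}$$

The Gray code gives the first condition in (6), and the overlap between windows gives the second.

## IV. Conclusion

On general videos, no online method stays within a constant factor of batch PCP or LSD. The necessary and sufficient factor is of order $\log\log n$ against backgrounds of bounded rank, and is $(\log n)^{1-o(1)}$ without a rank restriction. A delay of $n^{1-a}$ frames changes neither statement.

Two gaps remain for the $\ell_1$ and $3\times3$ penalties: a factor $\log\log n$ in the unrestricted ratio, and the dependence on intermediate ranks. The guarantees concern the objective (1) rather than detection scores. The constants are not optimized, and we report no experiments. The hard videos are not stationary, so they do not exclude convergence to the batch optimum for independent, identically distributed frames.

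## Appendix A. Technical Lemmas

We write $\|\cdot\|$ for the operator norm, and $\|W\|_{(k)}$ for the sum of the $k$ largest eigenvalues of $W\succeq0$. We use these standard facts [18].

- Deleting columns does not increase the nuclear norm.
- $\langle Y,B\rangle\le\|Y\|\|B\|_*$ and $\|PQ\|_*\le\|P\|_F\|Q\|_F$.
- The square root is operator monotone.
- $G\mapsto\operatorname{tr}G^{1/2}$ is concave, with gradient $\frac12G^{-1/2}$ at $G\succ0$.
- $\operatorname{tr}(\Pi W)\le\|W\|_{(k)}$ for an orthogonal projection $\Pi$ of rank at most $k$.

**Lemma A.1** (Hilbert's inequality [19]). *The $N\times N$ matrix with zero diagonal and off-diagonal entries $1/(t-i)$ has operator norm at most $\pi$.*

**Lemma A.2.** *Let $a>0$, $\kappa\ge1$ and $a^2I\preceq G_0$. Suppose that*

$$G_j':=G_{j-1}+x_jx_j^\top\preceq G_j\preceq\kappa^2a^2I\qquad(1\le j\le m).$$

*Then the matrix $Y$ with columns $(G_j')^{-1/2}x_j$ satisfies $\|Y\|\le\frac2\pi(2+\ln\kappa)$.*

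*Proof.* By scaling, take $a=1$. Let $Y_u$ have columns $(G_j'+u^2I)^{-1}x_j$. Since $G^{-1/2}=\frac2\pi\int_0^\infty(G+u^2I)^{-1}du$, we have $Y=\frac2\pi\int_0^\infty Y_u\,du$.

For $H\succ0$ and $H'=H+xx^\top$, the Sherman–Morrison formula gives

$$H^{-1}-H'^{-1}=\frac{H'^{-1}xx^\top H'^{-1}}{1-x^\top H'^{-1}x}\succeq H'^{-1}xx^\top H'^{-1}.$$

Apply this with $H=G_{j-1}+u^2I$, use $G_j'\preceq G_j$, and sum over $j$. The sum telescopes to

$$Y_uY_u^\top\preceq(G_0+u^2I)^{-1}-(G_m+u^2I)^{-1}\preceq\Big(\frac1{1+u^2}-\frac1{\kappa^2+u^2}\Big)I.$$

Thus $\|Y_u\|\le\min\{1,1/u,\kappa/u^2\}$, and the integral of this bound is $2+\ln\kappa$. ∎

**Lemma A.3.** *Let $q>1$, and let $\mathcal K_0$ be the ball of radius $\delta>0$ about the origin of $\mathbb R^r$. Let $z_1,\dots,z_m$ have norm at most $n\delta$, and put $\mathcal K_j=\operatorname{conv}(\mathcal K_{j-1}\cup\{\pm z_j\})$. If $z_j\notin q\mathcal K_{j-1}$ for all $j$, then*

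$$m\le r\Big(\frac{q+1}{q-1}\Big)^r\log_2n.$$

*Proof.* Put $a=2/(q+1)$. The set $az_j+(1-a)\mathcal K_{j-1}$ lies in $\mathcal K_j$. In the norm with unit ball $\mathcal K_{j-1}$, each of its points has norm greater than $aq-(1-a)=1$. It is therefore disjoint from $\mathcal K_{j-1}$.

So each step multiplies the volume by at least $1+\eta$, where $\eta=(1-a)^r$. All the sets lie in $n\mathcal K_0$, so $(1+\eta)^m\le n^r$. Now use $\log_2(1+\eta)\ge\eta$. ∎

**Lemma A.4.** *To each $A\in\mathbb F_2^{h\times h}$ one can assign a real orthogonal matrix $O_A$ of order $4^h$ such that every nonzero entry of $O_AO_{A'}^\top$ has modulus $2^{-h+\dim\ker(A+A')}$.*

*Proof.* For $a,c,z,y\in\mathbb F_2^h$, let the entry of $O_A$ in row $(a,c)$ and column $(z,y)$ be $2^{-h/2}(-1)^{a\cdot z}\mathbf 1[y=Az+c]$. The entries of $O_AO_{A'}^\top$ are

$$2^{-h}\sum_{z:\,(A+A')z=c+c'}(-1)^{(a+a')\cdot z}.$$

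The sum is empty or runs over a coset of $\ker(A+A')$. A character sum over a coset is zero or has modulus equal to the size of the coset. For $A'=A$ the formula gives the identity matrix. ∎

**Lemma A.5.** *Let $E(x,y)$ be either of the predicates $x\ne y$ and $x>y$ on $\ell$-bit integers. There are matrices $A(x),A'(y)\in\mathbb F_2^{(\ell+1)\times(\ell+1)}$ with $\dim\ker(A(x)+A'(y))=\mathbf 1[E(x,y)]$.*

*Proof.* Number the bits from the most significant. Over $\mathbb F_2$, impose on $z_0,\dots,z_\ell$ the equations

$$z_j=(1+x_j+y_j)z_{j-1}\qquad(1\le j\le\ell).$$

They say that $z_j=z_0$ if the first $j$ bits agree, and $z_j=0$ otherwise.

For the predicate $x\ne y$, add the equation $z_\ell=0$. For $x>y$, add $z_0+\sum_jx_j(z_{j-1}+z_j)=0$. The latter reads $z_0=0$ if $x=y$, and $z_0(1+x_j)=0$ if the first difference is at bit $j$.

In both systems $z_0$ is free exactly when $E$ holds. Every coefficient is a function of $x$ plus a function of $y$. ∎

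## Appendix B. Propositions

**Proposition B.1.** *For $t\ge1$, Algorithm 1 satisfies:*

1. $W_t\succeq U_t\succeq W_{t-1}$, $\ W_t^2\succeq U_t^2$, *and* $W_t\succeq(g_t/k)I\succ0$;
2. $\|W_t\|_{(k)}\le g_t+\sum_{s\le t}\Delta_s\le2g_t$;
3. $\frac12x_t^\top W_t^{-1}x_t\le\Delta_t$.

*Proof.* (1) The matrices $W_t$ and $U_t$ have common eigenvectors, and Step 4 only raises eigenvalues. Operator monotonicity gives $U_t\succeq W_{t-1}$. Also $g_t\ge g_1=\|x_1\|_2+\varphi(d_1-x_1)>0$.

(2) Put $\theta_0=0$. The positive semidefinite matrices $W_{t-1}^2-\theta_{t-1}^2I$ and $U_t^2-\theta_{t-1}^2I$ both have rank at most $k$. So the last $p-k$ eigenvalues of $W_{t-1}$ and $U_t$ agree, and

$$\|U_t\|_{(k)}=\|W_{t-1}\|_{(k)}+\Delta_t.$$

Each of the top $k$ eigenvalues of $U_t$ is at least $\sigma_k(U_t)\ge g_{t-1}/k$. Step 4 therefore raises it by at most $\gamma_t/k$. Hence $\|W_t\|_{(k)}\le\|W_{t-1}\|_{(k)}+\Delta_t+\gamma_t$, and we sum over $t$.

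(3) For $t\ge2$, concavity of $\operatorname{tr}G^{1/2}$ at $G=U_t^2$ gives $\Delta_t\ge\frac12x_t^\top U_t^{-1}x_t$, and $U_t^{-1}\succeq W_t^{-1}$. For $t=1$, we have directly $x_1^\top W_1^{-1}x_1\le\|x_1\|_2=\Delta_1$. ∎

**Proposition B.2.** *For every $1\le k\le p$ and every $B^*$, we have $g_n\le(6.4+1.3\ln k)F(B^*)$.*

*Proof.* Let $s$ be the first index with $g_s\ge g_n/2$. Then $\sum_{t\ge s}\gamma_t\ge g_n/2$. Comparing $x_s$ with $b_s^*$ in Step 1, and using the triangle inequality, gives

$$\gamma_s\le\|b_s^*\|_2+\varphi(d_s-b_s^*).$$

Now let $t>s$. The convex function $x\mapsto\operatorname{tr}(W_{t-1}^2+xx^\top)^{1/2}$ is differentiable, with gradient $y_t=U_t^{-1}x_t$ at $x_t$. Comparing its values at $x_t$ and $0$ gives $\Delta_t\le\langle y_t,x_t\rangle$. Optimality in Step 1 gives $y_t\in\partial\varphi(d_t-x_t)$, so

$$\varphi(d_t-x_t)\le\varphi(d_t-b_t^*)+\langle y_t,b_t^*-x_t\rangle.$$

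Adding these two inequalities yields $\gamma_t\le\langle y_t,b_t^*\rangle+\varphi(d_t-b_t^*)$.

By Proposition B.1, $\frac{g_n}{2k}I\preceq W_t\preceq2g_nI$ for $s\le t\le n$. Lemma A.2 thus applies to the matrices $W_t^2$ with $\kappa=4k$, and bounds the norm of $[y_{s+1},\dots,y_n]$. Summing over $t\ge s$, we obtain

$$\frac{g_n}2\le\Big(1+\frac2\pi(2+\ln4k)\Big)\|B^*\|_*+\sum_t\varphi(d_t-b_t^*).$$

This implies the claim. ∎

**Proposition B.3.** *Take a design in which the last $\tau$ rows of every $Q_t$ vanish. Let $\widehat Y^\xi$ have blocks $\frac{2\xi_i-1}{\pi(t-i)}M_{it}$ for $i<t$, and zero blocks elsewhere. Let $\varphi$ be a norm such that, for every $\xi$:*

- *(i) each column $y$ of $\widehat Y^\xi$ satisfies $\langle y,x\rangle\le\varphi(x)$ for all $x$;*
- *(ii) the sum of $\varphi$ over the columns of $D^\xi-B^\xi$ is at most $2Nr_0$.*

*Then for every algorithm with delay $\tau$ there is a $\xi$ such that, on the video $D^\xi$,*

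$$\mathbb E\,F(B)\ge\frac{Nr_0(\ln N-1)}{2\pi},\qquad F(B^\xi)\le3Nr_0.\tag{8}$$

*For a flat design with weight $\lambda_0$, conditions (i) and (ii) hold for $\varphi=\lambda\|\cdot\|_1$ whenever $\lambda_0\le\lambda\le2\lambda_0$.*

*Proof.* We have $B^\xi=PQ^\top$, where $P$ stacks the matrices $\xi_iP_i$ and $Q$ stacks the $Q_t$. Hence $\|B^\xi\|_*\le Nr_0$, and (ii) gives the second inequality for every $\xi$.

Choose $\xi$ uniformly at random. We may assume that the algorithm has finite expected cost. Let $Y^\xi$ have blocks $\frac{2\xi_i-1}{\pi(t-i)}M_{it}$ for all $i\ne t$, and zero diagonal blocks. With $H$ the matrix of Lemma A.1,

$$Y^\xi=\operatorname{diag}\big((2\xi_i-1)P_i\big)\,\big(\pi^{-1}H\otimes I_{r_0}\big)\,\operatorname{diag}(Q_t)^\top,$$

so $\|Y^\xi\|\le1$.

The last $\tau$ columns of $Y^\xi$ in each period vanish. Every other frame of period $t$ is answered before period $t+1$ begins, so its output depends only on $\xi_0,\dots,\xi_t$ and the algorithm's coins. For $i>t$, the sign $2\xi_i-1$ is independent of these and has mean zero. Therefore

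$$\mathbb E\|B\|_*\ge\mathbb E\langle Y^\xi,B\rangle=\mathbb E\langle\widehat Y^\xi,B\rangle.$$

By (i), the foreground cost is at least $\langle\widehat Y^\xi,D^\xi-B\rangle$. Adding the two bounds gives

$$\mathbb E\,F(B)\ge\mathbb E\langle\widehat Y^\xi,D^\xi\rangle=\frac{r_0}{2\pi}\sum_{j=1}^{N}\frac{N-j}j\ge\frac{Nr_0(\ln N-1)}{2\pi}.$$

Some $\xi$ attains at least this average.

For a flat design, the first condition in (6) bounds the entries of $\widehat Y^\xi$ by $\lambda_0$, which gives (i). The entrywise $\ell_1$ norm of $M_{it}$ equals $r_0/\mu_{it}$, so the second condition gives (ii). ∎

**Proposition B.4.** *For every $L\ge2$ there is a flat design with weight $\lambda_0\le1$, length $N\ge(L+1)^{2L}$ and size $\exp(O(L\log^2L))$.*

*Proof.* Use the notation of Section III-C. From Lemma A.5, form block-diagonal matrices $A_i$ and $A_t'$ with the following blocks:

- for each of the $L+1$ windows, $\beta$ copies of the test that the windows of $i$ and $t$ differ;
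- $4\beta$ copies of the test $i>t$.

Their order is $h=\beta(L+1)(2\beta+1)+4\beta(\beta L+1)=O(L\log^2L)$, and

$$\dim\ker(A_i+A_t')=\beta\nu(i,t)+4\beta\,\mathbf 1[i>t].$$

Set $P_i=O_{A_i}$ and $Q_t=O_{A_t'}$. Lemma A.4 gives (7). Put $\lambda_0=2^{-h}w^4\le1$. The size is $N4^h$, and it remains to check (6).

*First condition.* Let $i<t$ and $a=\lceil\log_w(t-i)\rceil$. The digits of $i$ and $t$ above position $a$ are the Gray codes of $\lfloor i/w^a\rfloor$ and $\lfloor t/w^a\rfloor$. These integers differ by at most one, so their codes differ in at most one bit. That bit meets two windows, and the lowest $a$ digits meet at most $a+1$ windows. Hence $\nu(i,t)\le a+3$ and $w^{\nu(i,t)}\le w^4(t-i)$. This is the inequality $\mu_{it}\le\lambda_0(t-i)$.

*Second condition.* For $i>t$, we have $\lambda_0/\mu_{it}=w^{-\nu(i,t)}$. Fix $t$, and let $J\subseteq\{1,\dots,L\}$ be the set of digits in which the codes of $i$ and $t$ differ. If $J$ consists of $j$ maximal runs of consecutive positions, then $\nu(i,t)=|J|+j$. At most $w^{|J|}$ indices $i$ have a given $J$, and there are $\binom{L+1}{2j}$ sets with $j$ runs. Since $w\ge(L+1)^2$,

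$$\sum_{i\ne t}w^{-\nu(i,t)}\le\sum_{j\ge1}\binom{L+1}{2j}w^{-j}\le\sum_{j\ge1}\frac1{(2j)!}<1.$$

Summing over $t$ completes the proof. ∎

## Appendix C. Proof Details

### Proof of Theorem II.1

Proposition B.1(1) gives $XX^\top\preceq W_n^2$. Since $X$ has rank at most $k$, it follows that $\|X\|_*\le\|W_n\|_{(k)}$. By Proposition B.1(2),

$$F(X)\le g_n+\sum_t\big(\Delta_t+\varphi(d_t-x_t)\big)=2g_n.$$

Now apply Proposition B.2. ∎

### Proof of Theorem II.2

Fix $B^*$ and an $r$-dimensional subspace $\mathcal V$ containing its columns. Define

$$\Phi=g_n+F(B^*),\qquad\delta=\Phi/n,\qquad c_t=\gamma_t+\varphi(d_t-b_t^*)+\delta.$$

These quantities are deterministic, since Algorithm 1 does not use the coins of Algorithm 2. They satisfy $\sum_tc_t\le2\Phi$, $\ \delta\le c_t\le2n\delta$ and $\|b_t^*\|_2\le n\delta$.

Define the *class* of frame $t$ as $\lfloor\log_2(c_t/\delta)\rfloor$. There are at most $2+\log_2n$ classes, and $c_s\le2c_t$ whenever $s$ and $t$ share a class. An *epoch* is the set of frames processed in Steps 2 and 3 at one price.

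At Step 2 of frame $t$, let $\mathcal K$ be the convex hull of the $\delta$-ball of $\mathcal V$ and the points $\pm b_s^*$, where $s$ ranges over the members of $Z$ in the class of $t$. Call $t$ *covered* if $b_t^*\in q\mathcal K$. This event is determined before the coin of frame $t$ is tossed.

**Step 1: few uncovered frames are stored.** Within one epoch and one class, the uncovered frames that enter $Z$ satisfy the hypothesis of Lemma A.3. Summing over classes and using (3), each epoch stores at most $k/2$ uncovered frames.

**Step 2: covered frames are cheap.** If $t$ is covered, we can write $b_t^*=\sum_sm_sb_s^*+e$. Here $s$ ranges over members of $Z$ in the class of $t$, $\ \sum_s|m_s|\le q$, and $\|e\|_2\le q\delta\le qc_t$. Use $v=\sum_sm_sx_s$ and this $e$ as a candidate in Step 2.

Since $W_t\succeq W_s$, Proposition B.1(3) gives

$$\tfrac12v^\top W_t^{-1}v\le q^2\max_s\tfrac12x_s^\top W_s^{-1}x_s\le2q^2c_t.$$

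The residual is

$$d_t-v-e=(d_t-b_t^*)+\sum_sm_s(d_s-x_s)-\sum_sm_s(d_s-b_s^*).$$

Assumption 1 implies $\varphi(\sum_ja_jz_j)\le A\sum_j|a_j|\varphi(z_j)$ whenever $A\ge\max\{1,\sum_j|a_j|\}$. With $A=2q+1$, the loss of the residual is at most

$$(2q+1)\Big(c_t+\sum_s|m_s|c_s\Big)\le(2q+1)^2c_t.$$

As $q\ge3$, we conclude that

$$f_t\le(6q^2+5q+1)c_t\le8q^2c_t\qquad\text{for covered }t.\tag{9}$$

**Step 3: the price stays small.** Let $\varepsilon_t$ be the price used for frame $t$, let $\chi_t$ indicate that $t$ is stored, and put $\bar f_t=\min\{f_t,\varepsilon_t\}$. Given the earlier coins, $\varepsilon_t\chi_t$ has mean $\bar f_t$. Let $T=\sum_{t\text{ covered}}\varepsilon_t\chi_t$. By (9),

$$\mathbb E\,T\le16q^2\Phi.\tag{10}$$

We claim that

$$k\varepsilon_n\le2g_n+4T.\tag{11}$$

If the price never doubles, then $k\varepsilon_n=g_1$. If its last doubling is caused by $g_t>k\varepsilon$, then $k\varepsilon_n<2g_n$. Otherwise an epoch of price $\varepsilon_n/2$ stored $k$ frames. At least $k/2$ of them were covered, so $T\ge k\varepsilon_n/4$. This proves (11).

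The prices of all epochs sum to at most $2\varepsilon_n$. By Step 1, the uncovered frames contribute at most $k\varepsilon_n$ to $\sum_t\varepsilon_t\chi_t$. Hence

$$\mathbb E\sum_t\bar f_t\le\mathbb E[k\varepsilon_n+T].\tag{12}$$

**Step 4: the total cost.** Consider an epoch of price $\varepsilon$ with last frame $m$. Its vectors $v_t$ lie in the span of its final dictionary, which has dimension at most $k$. Let $\Pi$ be the orthogonal projection onto that span, and let $V$ have these vectors as columns. Writing $V=(\Pi W_m^{1/2})(W_m^{-1/2}V)$ gives

$$\|V\|_*\le\tfrac12\|W_m\|_{(k)}+\tfrac12\sum_tv_t^\top W_m^{-1}v_t\le k\varepsilon+\tfrac12\sum_tv_t^\top W_t^{-1}v_t,$$

where we used $\|W_m\|_{(k)}\le2g_m\le2k\varepsilon$.

Consider the quantity $\frac12v_t^\top W_t^{-1}v_t+\|e_t\|_2+\varphi(d_t-b_t)$. If $t$ is stored, it is at most $\gamma_t$. If $t$ is not stored, it equals $f_t=\bar f_t$. The triangle inequality over the epochs and the vectors $e_t$ therefore gives

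$$F(B)\le2k\varepsilon_n+g_n+\sum_t\bar f_t.$$

By (10)–(12),

$$\mathbb E\,F(B)\le7g_n+13\,\mathbb E\,T\le210q^2\Phi.$$

Proposition B.2 gives $\Phi\le(8+2\ln k)F(B^*)$, which completes the proof. ∎

### Proof of Theorem II.3

Take a flat design of length $N\ge3$, rank $r_0$, weight $\lambda_0\le1$ and size $m_0\le\Lambda/4$. We first show that

$$\rho_{r_0}^\tau\ge\frac{\ln N-1}{6\pi\omega^2}.\tag{13}$$

*Matching the weight and the dimensions.* Repeat each row of every $P_i$ a total of $a_1$ times and divide by $\sqrt{a_1}$. Do the same to every $Q_t$ with $a_2$. The design remains flat, with weight $\lambda_0'=\lambda_0/\sqrt{a_1a_2}$.

Let $a_1\le p/m_0$ and $a_2\le n/(2m_0)$ range over powers of two. Their product takes every power of two from $1$ up to a value exceeding $pn/(8m_0^2)$. By the definition of $\Lambda$,

$$1\le(\lambda_0/\lambda)^2\le\lambda^{-2}\le pn/\Lambda^2\le pn/(16m_0^2).$$

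We can therefore choose $a_1,a_2$ with $\lambda_0'\le\lambda\le2\lambda_0'$.

The design now uses at most $p$ pixels and $n/2$ frames. Append $\tau$ zero rows to every $Q_t$, which adds $N\tau\le m_0\tau\le n/4$ frames. Append further zero rows to reach exactly $p$ pixels and $n$ frames. Proposition B.3 then gives (8) for $\varphi=\lambda\|\cdot\|_1$.

*Changing the loss.* By (4), replacing $\|\cdot\|_1$ by $\Omega$ changes every value of $F$ by a factor between $\omega^{-1}$ and $\omega$. This proves (13) for the first loss in (2).

For the second loss, let $C$ be the Euclidean Lipschitz constant of $\lambda\Omega$. Then

$$\lambda\Omega(x)-\lambda_1C^2/2\le\varphi(x)\le\lambda\Omega(x).$$

Multiply all the videos $D^\xi$ by a common factor. The bounds for the loss $\lambda\Omega$ scale with this factor, while the total error $n\lambda_1C^2/2$ stays fixed. Letting the factor tend to infinity proves (13) again.

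*Choosing the design.* For part 1, use Section III-B with $N=\lfloor\log_4(\Lambda/4)\rfloor$.

For part 2, use Proposition B.4 with $L=\lfloor c'\log R/(\log\log R)^2\rfloor$, where $c'$ is a small absolute constant. The size, and hence the rank, is at most $R/4$. Moreover $\ln N\ge2L\ln(L+1)\ge c''\log R/\log\log R$ for large $R$. Since $\rho_r^\tau$ is nondecreasing in $r$, (13) gives the claim. ∎

### Proof of Theorem II.4

Here $\omega\le9$ and $\Lambda\ge n^{a/2}/2$. The lower bounds follow from Theorem II.3, since $\rho_r^\tau\ge\rho_1^\tau$ and $\min\{p,n\}\ge\Lambda$.

For the upper bounds, note that $\rho_r^\tau\le\rho_r^0$. Theorem II.1 bounds $\rho^\tau$. For $\rho_r^\tau$, put $k=\lceil2^{r+1}r(2+\log_2n)^2\rceil$. Apply Theorem II.2 with $q=3$ if $k\le p$, and Theorem II.1 otherwise. In both cases the ratio is $O(\log k)=O(r+\log\log n)$. ∎

### Proof of Theorem II.5

Let $N\ge3$, $H_N=\sum_{j\le N}1/j$ and $r_0=\lceil C\ln^3N\rceil$. Set $P_i=I_{r_0}$, and let the $Q_t$ be independent Haar orthogonal matrices with rows $z_{t,a}$. For $t\ne t'$, the standard bound on spherical caps gives

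$$\Pr\big(|\langle z_{t,a},z_{t',a'}\rangle|>1/H_N\big)\le2e^{-r_0/(2H_N^2)}.$$

There are at most $(Nr_0)^2$ such pairs. For a large absolute $C$, we can therefore fix the $Q_t$ so that all these inner products have modulus at most $1/H_N$.

If $Nr_0\le\min\{p,n\}$, pad the design with zero rows. Write $x^{(i)}\in\mathbb R^{r_0}$ for the original coordinates of region $i$, and define the norm

$$\varphi(x)=\frac{\|x\|_2}{\sqrt N}+\max_{t,a}\sum_{i<t}\frac{|\langle z_{t,a},x^{(i)}\rangle|}{t-i}.$$

Condition (i) of Proposition B.3 holds by definition.

For (ii), column $(t',a')$ of $B^\xi-D^\xi$ has blocks $\xi_iz_{t',a'}$ for $i>t'$, and zero blocks elsewhere. Its Euclidean norm is at most $\sqrt N$. The sum inside the maximum vanishes for $t\le t'$, and is at most $H_N\cdot H_N^{-1}=1$ for $t>t'$. So each of the $Nr_0$ columns costs at most $2$, which is (ii).

Proposition B.3 now gives $\rho_{r_0}^0\ge(\ln N-1)/(6\pi)$. Choose $\ln N$ to be a small constant multiple of $\min\{r^{1/3},\log\min\{p,n\}\}$, so that $r_0\le r$ and $Nr_0\le\min\{p,n\}$. This proves the theorem when that minimum is large. When it is bounded, the trivial bound $\rho_r^0\ge1$ suffices, which follows from a video with one nonzero frame. ∎
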